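\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}ar}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp bounds for monotone mean-variance investment and reinsurance under a ruin probability constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Li, Guo and Tian showed that an insurer's optimal monotone mean-variance (MMV) gain over a horizon $T$ is proportional to $e^{\rho T}-1$, with the same $\rho$ in the Cram\'er-Lundberg model and in its diffusion approximation. This paper determines how much of their result survives when the ruin probability must be at most $\eps$. As in their model, claims have finite variance, the stock has a positive risk premium, retention is unbounded, and business continues after ruin. We assume constant coefficients, an interest rate $0\le r<\rho$, and enough capital to afford full reinsurance forever. For fixed $\eps\in(0,1)$ and $T\to\infty$, the Cram\'er-Lundberg insurer keeps a fraction of order $\eps$ of the unconstrained value. In the diffusion approximation the growth rate falls from $\rho$ to $r+(\rho-r)/3$, and any Brownian perturbation of the compound Poisson claims causes at least this fall. For the two unperturbed models we also find the exact growth rate when $\eps=e^{-\gamma T}$, for every $\gamma\in(0,\infty]$. The main step is a lower bound on the terminal variance of a strategy in terms of its ruin probability.
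\end{abstract}

\section{Introduction}

The mean-variance (MV) preference
\begin{equation}\label{mv}
U_\theta(X)=\E X-\frac{\theta}{2}\Var X,\qquad\theta>0,
\end{equation}
is a standard objective for an insurance company. \citet{bauerle} applied the MV criterion to dynamic proportional reinsurance. \citet{baizhang} added investment and found the same efficient frontier in the Cram\'er-Lundberg model and in a diffusion model. Since \eqref{mv} is not monotone, \citet{mmrt} proposed its least monotone majorant, the monotone mean-variance (MMV) preference $V_\theta$.

\citet{liguo} solved the insurer's MMV problem for diffusion claims, and \citet{lgt} solved it for compound Poisson claims. With constant coefficients, the value in both cases is
\begin{equation}\label{source}
X^0(T)+\frac{e^{\rho T}-1}{2\theta}.
\end{equation}
Here $X^0$ is the riskless wealth, and $\rho$ is the sum of the squared market prices of financial and insurance risk. The MMV and MV solutions agree, as \citet{strub} had shown for continuous prices. \citet{shixu} extended the agreement to Cram\'er-Lundberg models with random market coefficients and cone constraints. Conditions for agreement with jumping prices were given by \citet{llp} and, for general independent returns, by \citet{crs}.

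These results do not control the probability of ruin. Under the assumptions below, the strategy attaining \eqref{source} is ruined with probability tending to one as $T\to\infty$. It is natural to ask how far this can be improved, and at what cost in value.

Earlier work treats parts of this question. \citet{bielecki} solved the MV problem with bankruptcy prohibited in a complete Brownian market, and \citet{bi} did so for an insurer with diffusion claims. \citet{zhu} controlled bankruptcy probabilities in discrete time through Chebyshev's inequality. For positive wealth in diffusion markets, the decay of the probability of missing a growth target was studied by \citet{fs} and \citet{hns}. Our results for ruin probability zero are close to this work, and in the diffusion case they are the long-horizon form of known explicit solutions. We know of no earlier matching bounds for a positive ruin probability. With jumps, the obstacle is that a rare ruin can carry an arbitrarily large deficit, so the usual budget inequality for nonnegative wealth fails.

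Write $\Phi(T,\eps)$ for the best MMV value with ruin probability at most $\eps$. In the constant-coefficient model of Section 2, which allows unbounded retention and continues after ruin, and under Assumption \ref{ass}, we prove the following.
\begin{itemize}
\item In the Cram\'er-Lundberg model, $\Phi(T,\eps)$ has order $e^{rT}+\eps e^{\rho T}$ for large $T$, uniformly over $e^{-\rho T/2}\le\eps\le1$. We also find its exponential growth rate for every exponential decay rate of $\eps$.
\item In the diffusion approximation, a fixed $\eps\in(0,1)$ already reduces the growth rate to $r+(\rho-r)/3$. We again treat every decay rate of $\eps$. When $\eps=0$ and $r<\rho/2$, the comparison reverses and the diffusion has the strictly larger rate.
\item For compound Poisson claims with a Brownian perturbation and fixed $\eps\in(0,1)$, we find the exact rate. It is at most $r+(\rho-r)/3$, however small the perturbation.
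\end{itemize}
Thus the equality of the jump and diffusion values in \citet{lgt} fails by exponential factors, in either direction. The equality of the MV and MMV values survives.

Section 2 describes the models, and Section 3 reduces the problem to a quadratic shortfall problem. Section 4 proves the bounds and constructs strategies that match them. Section 5 treats the efficient frontier, and Section 6 evaluates the rates in an example. An entropy calculation is deferred to the appendix.

\section{Model setup}

\subsection{Monotone mean-variance criterion}

For $X\in\mathbb L^2(P)$, the preference of \citet{mmrt} is
\[
V_\theta(X)=\min\Big\{\E[XY]+\frac{\E Y^2-1}{2\theta}:\ Y\in\mathbb L^2(P),\ Y\ge0,\ \E Y=1\Big\}.
\]
We use the known representation (see \citealp{cerny})
\begin{equation}\label{hull}
V_\theta(X)=\max_{k\in\mathbb R}\Big\{k-\frac1{2\theta}-\frac\theta2\E(k-X)_+^2\Big\}.
\end{equation}
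To check it, note that $XY+Y^2/(2\theta)\ge kY-\frac\theta2(k-X)_+^2$, with equality at $Y=\theta(k-X)_+$, and choose $k$ so that this $Y$ has mean one. Formula \eqref{hull} without the positive part gives $U_\theta$.

\subsection{Financial market and insurance market}

The interest rate is $r$, and the stock has drift $\mu$ and volatility $\sigma>0$. The safety loadings of the insurer and reinsurer are $0<\kappa\le\kappa_r$. All these coefficients are constant. The claim process $C(t)$ is compound Poisson with L\'evy measure $\nu$ on $(0,\infty)$, where
\[
0<\lambda=\int d\nu<\infty,\qquad \mu_0=\int z\,d\nu,\qquad\sigma_0^2=\int z^2\,d\nu<\infty.
\]
Let $W$ and $W_0$ be Brownian motions, with $W,W_0,C$ independent. We consider three models for the centered claims:
\[
\begin{array}{lll}
\text{(CL)}&M(t)=C(t)-\mu_0t,&\text{the Cram\'er-Lundberg model},\\
\text{(DA)}&M(t)=-\sigma_0W_0(t),&\text{its diffusion approximation},\\
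\text{(PCL)}&M(t)=C(t)-\mu_0t-\varsigma W_0(t),\quad\varsigma>0,&\text{the perturbed model}.
\end{array}
\]
The filtration is the augmented one generated by $(W,M)$. A strategy $a=(\pi,u)$ consists of the amount in the stock and the retention level. It is admissible if it is predictable, $u\ge0$, and $\E\int_0^T(\pi^2+u^2)dt<\infty$. As in \citet{lgt}, $u$ has no upper bound, and on all of $[0,T]$ the wealth satisfies
\[
dX=\big[rX+\pi(\mu-r)+\mu_0\kappa_ru+\mu_0(\kappa-\kappa_r)\big]dt+\pi\sigma\,dW-u\,dM,\qquad X(0)=x_0.
\]
Set
\[
\eta=\frac{\mu-r}\sigma,\qquad\beta=\frac{\kappa_r\mu_0}{\Var M(1)},\qquad\rho=\eta^2+\beta\kappa_r\mu_0,\qquad c=(1+\kappa_r)\mu_0.
\]
The number $\rho$ is the same in (CL) and (DA). In (PCL) it is smaller, and it tends to the (CL) value as $\varsigma\to0$. The zero strategy gives $X^0(t)=e^{rt}b(t)$, where
\[
b(t)=x_0-(\kappa_r-\kappa)\mu_0\int_0^te^{-rs}ds.
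\]

\begin{assumption}\label{ass}
Throughout, $\mu>r$, $0\le r<\rho$, and $b_*:=\inf_{t\ge0}b(t)>0$.
\end{assumption}

The last condition holds if $\kappa=\kappa_r$ and $x_0>0$, or if $r>0$ and $rx_0>(\kappa_r-\kappa)\mu_0$. If $r\ge\rho$, the zero strategy already attains the order of \eqref{source}, which is why that case is left out.

\begin{problem}[MMV$_{\theta,\eps}$]
Let $\psi(a)=P(X(t)<0\text{ for some }t\le T)$. For $\eps\in[0,1]$, find
\[
\Phi(T,\eps)=\sup\{V_\theta(X(T)):\ a\text{ admissible},\ \psi(a)\le\eps\}.
\]
\end{problem}

\section{Auxiliary problem}

Let $G(t)=e^{-rt}X(t)-b(t)$ be the discounted gain, and write $\bar\pi=e^{-rt}\sigma\pi$ and $\bar u=e^{-rt}u$. Then
\begin{equation}\label{gain}
dG=\bar\pi(\eta\,dt+dW)+\bar u(\kappa_r\mu_0\,dt-dM),\qquad G(0)=0.
\end{equation}
The process $G$ has no upward jumps, and $\sup_{t\le T}|G(t)|\in\mathbb L^2(P)$. In (CL), the last bracket in \eqref{gain} equals $c\,dt-dC(t)$. Ruin means $G(t)<-b(t)$ for some $t$, where $b_*\le b(t)\le x_0$.

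\begin{problem}[S$_{\xi,\eps}$]
For a target $\xi>0$, find
\[
F(T,\xi,\eps)=\inf\big\{\E(1-G(T)/\xi)_+^2:\ a\text{ admissible},\ \psi(a)\le\eps\big\}.
\]
\end{problem}

We call the feedback rule $(\bar\pi,\bar u)=(\eta,\beta)(\xi-G(t-))$ the \emph{tracking strategy}. It is the unconstrained optimal rule of \citet{lgt}. The stochastic exponential $Y^*=\mathcal E(-\eta W+\beta M)>0$ is the density of their optimal measure $Q^*$. The first lemma restates their solution in the form we need. All results in this section hold in all three models.

\begin{lemma}\label{track}
For every admissible strategy and stopping time $S\le T$,
\begin{equation}\label{cs}
\E\big[(\xi-G(T))_+^2\mid\mathcal F_S\big]\ge e^{-\rho(T-S)}(\xi-G(S))_+^2.
\end{equation}
Switching at $S$ to the tracking strategy, on an $\mathcal F_S$-measurable subset of $\{G(S)\le\xi\}$, is admissible and gives equality on that set.
\end{lemma}

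\begin{proof}
The L\'evy martingale $-\eta W+\beta M$ has variance $\rho t$, so $Y^*$ and $e^{-\rho t}Y^*(t)^2$ are martingales. Integration by parts shows that $Y^*G$ is a local martingale. Its supremum is integrable, so it is a martingale. Therefore
\[
\xi-G(S)=\E\Big[\frac{Y^*(T)}{Y^*(S)}(\xi-G(T))\Bigm|\mathcal F_S\Big],
\]
and the Cauchy-Schwarz inequality gives \eqref{cs}. Under tracking,
\[
\xi-G(t)=(\xi-G(S))e^{-\rho(t-S)}Y^*(t)/Y^*(S),\qquad t\ge S.
\]
This gives $\bar u\ge0$, square integrability and equality.
\end{proof}

In particular, $e^{-\rho T}\le F\le1$. By Markov's inequality, every strategy also satisfies
\begin{equation}\label{markov}
\E(1-G(T)/\xi)_+^2\ge\tfrac14e^{-\rho(T-t)}P(G(t)<\xi/2),\qquad t\le T.
\end{equation}

\begin{lemma}\label{reduce}
The function $e^{\rho T}F(T,\xi,\eps)$ is nondecreasing in $T$ and in $\xi$. Moreover,
\begin{equation}\label{value}
\Phi(T,\eps)=X^0(T)-\frac1{2\theta}+\sup_{\xi>0}\Big\{e^{rT}\xi-\frac\theta2e^{2rT}\xi^2F(T,\xi,\eps)\Big\},
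\end{equation}
and replacing $V_\theta$ by $U_\theta$ does not change $\Phi$.
\end{lemma}

\begin{proof}
Monotonicity in $T$ follows from \eqref{cs} by restricting a strategy to a shorter horizon. Multiplying a strategy by a number in $(0,1]$ does not increase $\psi$, since $b>0$. This gives monotonicity in $\xi$.

For \eqref{value}, put $k=e^{rT}(b(T)+\xi)$ in \eqref{hull} and exchange the suprema. Values $\xi\le0$ give at most $X^0(T)-1/(2\theta)$ and can be discarded.

For the last claim we use a stopping argument, as in \citet{strub}. Set the controls to zero once $G$ reaches $\xi$. This does not increase $\psi$. As there are no upward jumps, the stopped gain $\widetilde G$ satisfies $(\xi-\widetilde G(T))^2\le(\xi-G(T))_+^2$. The positive part in the definition of $F$ can therefore be omitted.
\end{proof}

We will repeatedly use the elementary bound
\begin{equation}\label{bracket}
e^{rT}\xi-\frac\theta2e^{2rT}\xi^2F\le\min\Big\{e^{rT}\xi,\frac1{2\theta F}\Big\}.
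\end{equation}

\begin{remark}
For $\eps=1$ we have $F=e^{-\rho T}$, and \eqref{value} reduces to \eqref{source}. The optimal gain is $G(t)=\xi(1-e^{-\rho t}Y^*(t))$ with $\xi=e^{(\rho-r)T}/\theta$. For $T\ge1$, ruin occurs whenever $\sup_{t\le1}e^{-\rho t}Y^*(t)>1+x_0/\xi$. Since $\eta>0$, this supremum exceeds $1$ almost surely. Hence the ruin probability of the unconstrained optimum tends to one.
\end{remark}

\begin{definition}
A family $\eps_T\in[0,1]$ has rate $\gamma\in[0,\infty]$ if $-T^{-1}\log\eps_T\to\gamma$ and $\limsup\eps_T<1$. Given such a family, $F$ has exponent $s(\cdot)$ if
\[
-T^{-1}\log F(T,\xi_T,\eps_T)\to s(m)\quad\text{whenever}\quad T^{-1}\log\xi_T\to m\in(0,\infty).
\]
\end{definition}

A fixed $\eps\in(0,1)$ has rate $0$, and $\eps=0$ has rate $\infty$.

\begin{lemma}\label{transfer}
If $F$ has exponent $s$, then $T^{-1}\log\Phi(T,\eps_T)\to r+m_*$, where
\[
m_*=\sup\big(\{0\}\cup\{m>0:r+m<s(m)\}\big).
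\]
\end{lemma}

\begin{proof}
The zero strategy gives $\Phi\ge b_*e^{rT}$. If $r+m<s(m)$, taking $\xi=e^{mT}$ in \eqref{value} gives $\Phi\ge(1-o(1))e^{(r+m)T}$.

Now let $m>m_*$, so that $s(m)\le r+m$. Use the first bound in \eqref{bracket} for $\xi\le e^{mT}$. For larger $\xi$, use the second bound and monotonicity of $F$. This gives $\Phi\le e^{(r+m)T+o(T)}$.
\end{proof}

\section{Optimal growth rates and strategies}

\subsection{The Cram\'er-Lundberg model}

We write $f\asymp g$ if $f/g$ lies between two positive constants depending only on the model parameters and $\theta$.

\begin{theorem}[cost of a ruin constraint]\label{linear}
In model (CL), for all sufficiently large $T$,
\[
\Phi(T,\eps)\asymp e^{rT}+\eps e^{\rho T},\qquad\text{uniformly in }\eps\in[e^{-\rho T/2},1].
\]
For each fixed $\eps\in(0,1]$, the limit $\omega(\eps)=\lim_{T\to\infty}\Phi(T,\eps)/\Phi(T,1)$ exists, and $\omega(\eps)\asymp\eps$.
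\end{theorem}

To cover smaller $\eps$ we need more than two moments of the claims. Let $\bar z$ be the essential supremum of the claim size. Set $\mathcal U=[0,1/\bar z)$ if $\bar z<\infty$, and $\mathcal U=\{0\}$ otherwise. For $p\ge0$, define
\[
f_p(v)=pcv-\int\big((1-vz)^{-p}-1\big)d\nu,\qquad
\ell(p)=\frac{p\eta^2}{2(1+p)}+\sup_{v\in\mathcal U}f_p(v).
\]
Put $x=(1+p)v$ and $m_3=\int(z\wedge1)^3d\nu>0$. Expanding $(1-vz)^{-p}$ to third order gives
\[
f_p(v)\le\frac p{1+p}\Big(\kappa_r\mu_0x-\frac{\sigma_0^2x^2}2-\frac{m_3x^3}6\Big).
\]
Hence there is $\rho'\in(0,\rho)$, independent of $p$, such that
\begin{equation}\label{ell}
0\le\ell(p)\le\frac{\rho'p}{2(1+p)}.
\end{equation}
Finally, let
\[
g_0(\gamma)=\sup_{p\ge0}\frac{2\ell(p)+p(\rho-\gamma)}{2+p}\quad(\gamma<\infty),\qquad g_0(\infty)=0.
\]
We have $g_0(\gamma)\ge(\rho-\gamma)_+$. By \eqref{ell}, equality holds for $\gamma\le\rho/2$.

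\begin{theorem}[all decay rates]\label{cl}
In model (CL), let $\eps_T$ have rate $\gamma\in[0,\infty]$. Then $F$ has exponent
\begin{equation}\label{scl}
s(m)=\max\Big\{\sup_{p\ge0}\big(\ell(p)-pm\big),\ g_0(\gamma)\Big\},
\end{equation}
and
\[
\lim_{T\to\infty}\frac1T\log\Phi(T,\eps_T)=g_{\rm CL}(\gamma):=\max\Big\{\sup_{p\ge0}\frac{\ell(p)+pr}{1+p},\ g_0(\gamma)\Big\}.
\]
\end{theorem}

The proofs rest on four lemmas. The first constructs the strategies. The insurer takes a very large retention for a very short time and accepts ruin if a claim arrives during that time.

\begin{lemma}\label{construct}
There is a constant $C_1$ such that, for $T\ge1/\lambda$, $\xi>0$, $p>0$ and $\eps,k\in(0,1]$,
\begin{align}
F(T,\xi,0)&\le(1+b_*/\xi)^2(1+\xi/b_*)^pe^{-\ell(p)T},\label{c1}\\
F(T,\xi,\eps)&\le C_1e^{-\rho T}/\eps,\label{c2}\\
F(T,\xi,\eps)&\le C_1e^{-\rho T}(\eps+k^2/\eps)+k^{-p}e^{-\ell(p)(T-1/\lambda)}.\label{c3}
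\end{align}
\end{lemma}

\begin{proof}
For $v\in\mathcal U$, consider a fund with $H(0)>0$ and
\begin{equation}\label{fund}
dH(t)=H(t-)\Big[\frac\eta{1+p}(\eta\,dt+dW)+v(c\,dt-dC)\Big].
\end{equation}
It stays positive, its controls are admissible, and the exponential formula gives
\begin{equation}\label{moment}
\E H(t)^{-p}=H(0)^{-p}\exp\Big(-t\Big[\frac{p\eta^2}{2(1+p)}+f_p(v)\Big]\Big).
\end{equation}
With $H(0)=b_*$ and $G=H-b_*$, ruin is impossible and
\[
(1-G(T)/\xi)_+^2\le(1+b_*/\xi)^2\big((\xi+b_*)/H(T)\big)^p.
\]
Taking expectations and optimizing over $v$ proves \eqref{c1}.

For the other bounds, let $\delta=\eps/\lambda$, and let $T_1,Z_1$ be the time and size of the first claim. Use
\[
\bar\pi=0,\qquad\bar u=\frac{k\xi}{c\delta}\qquad\text{on }[0,T_1\wedge\delta].
\]
The event $\{T_1\le\delta\}$ has probability at most $\eps$, and on it
$0\le1-G(T_1)/\xi\le1+kZ_1/(c\delta)$. On this event, switch to tracking at $T_1$. By Lemma \ref{track}, its contribution to the objective is at most
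\[
e^{-\rho(T-\delta)}\,\delta\int\Big(1+\frac{kz}{c\delta}\Big)^2d\nu
\le2e^{\rho/\lambda}e^{-\rho T}\Big(\eps+\frac{\lambda\sigma_0^2k^2}{c^2\eps}\Big).
\]

On $\{T_1>\delta\}$, the gain rises from $0$ to $G(\delta)=k\xi$. For \eqref{c2}, take $k=1$ and stop. For \eqref{c3}, let $G$ follow \eqref{fund} after $\delta$. Then use $(1-G(T)/\xi)_+^2\le(\xi/G(T))^p$ and \eqref{moment}, and optimize over $v$. In both cases there is no ruin on $\{T_1>\delta\}$, so $\psi\le\eps$.
\end{proof}

We turn to bounds that hold for every strategy. Call a measurable function $w:(0,\infty)\to(0,\infty)$ \emph{regular} if $w$ and $1/w$ are bounded. For $h\in\mathbb R$ and regular $w$, define a measure $P^{h,w}$ on $\mathcal F_T$ by the density process
\[
L^{h,w}(t)=\exp\Big(-hW(t)-\frac{h^2t}2-t\int(w-1)d\nu\Big)\prod_{s\le t:\,\Delta C(s)>0}w(\Delta C(s)).
\]
Under this measure, $W$ has drift $-h$ and $C$ has L\'evy measure $w\nu$.

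Let $\mathcal Y$ be the set of regular $y$ with $\int zy\,d\nu=c$. For $y\in\mathcal Y$, the process $L^{\eta,y}G$ is a local martingale with integrable supremum. Thus $G$ is a $P^{\eta,y}$-martingale. The next lemma replaces the budget inequality for nonnegative wealth.

\begin{lemma}\label{budget}
Let $y\in\mathcal Y$, $Q=P^{\eta,y}$, $L=L^{\eta,y}$ and $\Lambda\ge1$. Put
\[
E_\Lambda=\{L(t)\le\Lambda e^{\rho t/2}\text{ for all }t\le T\}.
\]
If $\psi(a)\le\eps$ and $f=\E(1-G(T)/\xi)_+^2$, then
\[
Q\big(E_\Lambda\cap\{G(T)\ge\xi/2\}\big)\le\frac{2x_0}\xi+2\Lambda\|y\|_\infty\sqrt{\eps fe^{\rho T}}.
\]
\end{lemma}

\begin{proof}
With $\inf\emptyset=\infty$, define
\begin{equation}\label{tau}
\tau=\inf\{t\le T:G(t)<-x_0\}.
\end{equation}
Since $b\le x_0$, we have $P(\tau\le T)\le\eps$. Let
\[
\zeta=\inf\{t\le T:L(t)>\Lambda e^{\rho t/2}\},\qquad S=\tau\wedge\zeta\wedge T,\qquad\Gamma=\{\tau\le\zeta\wedge T\}.
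\]
We claim that, pathwise,
\begin{equation}\label{path}
\frac\xi2\,1_{E_\Lambda\cap\{G(T)\ge\xi/2\}}\le x_0+G(S)+(\xi-G(S))1_\Gamma.
\end{equation}
On $\Gamma$ the right side is $x_0+\xi$. Off $\Gamma$ we have $S<\tau$, so the right side is nonnegative. If in addition the event on the left occurs, then $S=T$ and the right side is at least $\xi/2$. This proves \eqref{path}.

Since $\E^QG(S)=0$, it follows that
\[
\frac\xi2\,Q\big(E_\Lambda\cap\{G(T)\ge\xi/2\}\big)\le x_0+\E\big[L(\tau)(\xi-G(\tau));\Gamma\big].
\]
We have $\|y\|_\infty\ge1$ because $c>\mu_0$. On $\Gamma$, therefore,
\[
L(\tau)\le\|y\|_\infty L(\tau-)\le\Lambda\|y\|_\infty e^{\rho\tau/2}.
\]
On $\{\tau\le T\}$ we have $G(\tau)\le-x_0$. The Cauchy-Schwarz inequality and \eqref{cs} at $\tau\wedge T$ now give
\[
\E\big[e^{\rho\tau/2}(\xi-G(\tau));\tau\le T\big]
\le\sqrt{\eps\,\E[e^{\rho\tau}(\xi-G(\tau))^2;\tau\le T]}
\le\xi\sqrt{\eps fe^{\rho T}}.\qedhere
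\]
\end{proof}

To use this inequality, we compare $P$ and $Q=P^{\eta,y}$ through a third measure $R=P^{h,w}$. This is the classical method for error exponents in hypothesis testing; see \citet{blahut}. The relative entropy rates of $R$ with respect to $P$ and $Q$ are
\[
A=\frac{h^2}2+\int(w\log w-w+1)d\nu,\qquad
B=\frac{(h-\eta)^2}2+\int\Big(w\log\frac wy-w+y\Big)d\nu.
\]
Let $\mathcal S\subset\mathbb R_+^2$ be the set of these pairs $(A,B)$, over $h\in\mathbb R$, regular $w$ and $y\in\mathcal Y$.

\begin{lemma}\label{entropy}
The set $\mathcal S+\mathbb R_+^2$ is convex, and $(d,0)\in\mathcal S$ for some $d<\rho/2$. For every $p\ge0$,
\[
\inf_{(A,B)\in\mathcal S}(A+pB)\le\ell(p).
\]
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{lemma}\label{alt}
Let $(A,B)\in\mathcal S$ with $A<\rho/2$. Let $A'>A$, and let either $B'>B$ or $B'=B=0$. There are $C_2,T_0$ such that, for all $T\ge T_0$, $\xi>0$ and $\eps\in[0,1]$, the number $F=F(T,\xi,\eps)$ satisfies
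\begin{equation}\label{either}
F\ge\frac1{16}e^{-A'T}\qquad\text{or}\qquad\frac{x_0}\xi+C_2\sqrt{\eps Fe^{\rho T}}\ge\frac18e^{-B'T}.
\end{equation}
\end{lemma}

\begin{proof}
Take $R,Q$ corresponding to $(A,B)$. Under $R$, the process $\log L^{\eta,y}(t)-\rho t/2$ is a L\'evy process whose characteristics do not depend on $T$. Its mean rate is $A-B-\rho/2<0$, so such a process has a finite all-time supremum. We can thus fix $\Lambda$ with $R(E_\Lambda)\ge3/4$ for every $T$.

By the law of large numbers, the event
\[
\Omega_T=E_\Lambda\cap\Big\{\frac{dR}{dP}\le e^{A'T}\Big\}\cap\Big\{\frac{dR}{dQ}\le e^{B'T}\Big\}
\]
has $R$-probability at least $1/2$ for large $T$. This includes the case $B'=B=0$, where $R=Q$.

Consider a strategy with $\psi\le\eps$ and objective $f$. If $R(\Omega_T\cap\{G(T)<\xi/2\})\ge1/4$, then $P(G(T)<\xi/2)\ge e^{-A'T}/4$, and hence $f\ge e^{-A'T}/16$. Otherwise $R(\Omega_T\cap\{G(T)\ge\xi/2\})\ge1/4$, and hence
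\[
Q(E_\Lambda\cap\{G(T)\ge\xi/2\})\ge e^{-B'T}/4.
\]
Lemma \ref{budget} then gives the second alternative for $f$, with $C_2=\Lambda\|y\|_\infty$. The set of numbers satisfying \eqref{either} is closed, so it contains the infimum $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Fix $d'\in(d,\rho/2)$, and apply Lemma \ref{alt} to $(d,0)$ with $A'=d'$ and $B'=0$. For some $C_3$, this gives
\begin{equation}\label{mainbound}
\frac1{F(T,\xi,\eps)}\le C_3\big(\eps e^{\rho T}+e^{d'T}\big),\qquad T>0,\quad\xi\ge16x_0,\quad\eps\in[0,1].
\end{equation}
The range $T<T_0$ is covered by $F\ge e^{-\rho T_0}$.

If $\eps\ge e^{-\rho T/2}$, the right side is at most $2C_3\eps e^{\rho T}$. Split the supremum in \eqref{value} at $\xi=16x_0$ and use \eqref{bracket} for an upper bound. Use \eqref{c2} for a lower bound. For $T\ge1/\lambda$, the result is
\[
b_*e^{rT}-\frac1{2\theta}+\frac{\eps e^{\rho T}}{2\theta C_1}\le\Phi(T,\eps)\le17x_0e^{rT}+\frac{C_3}\theta\eps e^{\rho T}.
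\]
Since $\eps e^{\rho T}\ge e^{\rho T/2}\to\infty$, the first claim follows.

Now fix $\eps\in(0,1]$. By Lemma \ref{reduce}, $e^{\rho T}F(T,\xi,\eps)$ converges to its supremum $F_\infty(\eps)$ as $T,\xi\to\infty$ jointly. By \eqref{c2} and \eqref{mainbound},
\[
\frac1{C_3\eps}\le F_\infty(\eps)\le\frac{C_1}\eps.
\]
Any bounded range of $\xi$ contributes only $O(e^{rT})=o(e^{\rho T})$ to \eqref{value}. Hence $e^{-\rho T}\Phi(T,\eps)\to1/(2\theta F_\infty(\eps))$. As $F_\infty(1)=1$, we obtain $\omega(\eps)=1/F_\infty(\eps)\asymp\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cl}]
Let $T^{-1}\log\xi_T\to m>0$, write $F_T=F(T,\xi_T,\eps_T)$, and let $s(m)$ denote the right side of \eqref{scl}.

\emph{Upper bound for $F_T$.} By $F_T\le1$ and \eqref{c1}, the decay rate of $F_T$ is at least $\ell(p)-pm$ for every $p\ge0$. If $\gamma<\infty$, \eqref{c2} shows that it is also at least $\rho-\gamma$. This covers each term in the definition of $g_0(\gamma)$ for which $\ell(p)\le\rho-\gamma$.

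For the remaining $p>0$, use \eqref{c3} with
\[
k=e^{-nT},\qquad n=\frac{\ell(p)+\gamma-\rho}{2+p}>0.
\]
The resulting rate is
\[
\min\{\rho+\gamma,\ \rho-\gamma+2n,\ \ell(p)-pn\}=\frac{2\ell(p)+p(\rho-\gamma)}{2+p},
\]
because the last two entries are equal and at most $\rho/2$. Thus $F_T\le e^{-s(m)T+o(T)}$.

\emph{Lower bound for $F_T$.} Fix $\hat s>s(m)$ and set
\[
\hat m=\min\{m,(\hat s+\gamma-\rho)/2\}.
\]
Since $g_0(\gamma)\ge\rho-\gamma$, we have $\hat m>0$. We claim that some $(A,B)\in\mathcal S$ has $A<\hat s$ and $B<\hat m$.

Otherwise we can separate this open quadrant from the convex set $\mathcal S+\mathbb R_+^2$. This gives weights $p_1,p_2\ge0$, not both zero, with
\[
p_1A+p_2B\ge p_1\hat s+p_2\hat m\qquad\text{on }\mathcal S.
\]
The point $(d,0)$ forces $p_1>0$. With $p=p_2/p_1$, Lemma \ref{entropy} gives $\ell(p)\ge\hat s+p\hat m$. If $\hat m=m$, then $\hat s\le\ell(p)-pm$. If $\hat m<m$, rearranging gives $\hat s\le g_0(\gamma)$. Both contradict $\hat s>s(m)$, which proves the claim.

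We may also assume $A<\rho/2$, since otherwise $(A,B)$ can be replaced by $(d,0)$. Choose $A'\in(A,\hat s)$ and $B'\in(B,\hat m)$. Suppose that $F_T\le e^{-\hat sT}$ along a sequence $T\to\infty$. Along this sequence,
\[
\frac{x_0}{\xi_T}+C_2\sqrt{\eps_TF_Te^{\rho T}}\le e^{-\hat mT+o(T)},
\]
so both alternatives in \eqref{either} eventually fail. This contradiction proves \eqref{scl}.

Finally, $r+m<\ell(p)-pm$ is equivalent to $r+m<(\ell(p)+pr)/(1+p)$. The supremum of the last expression over $p$ is at least $r$. Lemma \ref{transfer} therefore gives $g_{\rm CL}$.
\end{proof}

\subsection{The diffusion approximation}

\begin{theorem}\label{da}
In model (DA), let $\eps_T$ have rate $\gamma\in[0,\infty]$. Then $F$ has exponent
\begin{equation}\label{sda}
s(m)=\max\Big\{\big(\sqrt{\rho/2}-\sqrt m\big)_+^2,\ \rho+\gamma-2\big(\sqrt m+\sqrt\gamma\big)^2\Big\},
\end{equation}
and $T^{-1}\log\Phi(T,\eps_T)$ converges to
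\[
g_{\rm DA}(\gamma):=r+\max\Big\{\frac{(\rho-2r)_+^2}{8\rho},\ \frac19\Big(\sqrt{3(\rho-r)+\gamma}-2\sqrt\gamma\Big)_+^2\Big\}.
\]
For $\gamma=\infty$, the second entry of each maximum is omitted. In particular, $g_{\rm DA}(0)=r+(\rho-r)/3$.
\end{theorem}

The proof combines tracking with quantile hedging \citep{fl} at an intermediate date. Let $\mathcal N$ be the standard normal distribution function, and put
\[
z_q=\mathcal N^{-1}(1-q),\qquad n(t,q)=\mathcal N(z_q-\sqrt{\rho t}).
\]

\begin{lemma}\label{np}
Let $0<t\le T$, $\xi>2x_0$ and $q_*=b_*/(\xi+b_*)$. Then
\begin{equation}\label{d1}
F(T,\xi,\eps)\ge\tfrac14e^{-\rho(T-t)}\big[n(t,2x_0/\xi)-\eps\big].
\end{equation}
If $t=T$ or $n(t,q_*)\le\eps$, then also
\begin{equation}\label{d2}
F(T,\xi,\eps)\le(1+b_*/\xi)^2e^{-\rho(T-t)}n(t,q_*).
\end{equation}
\end{lemma}

\begin{proof}
The process $\widehat W(t)=(\eta W(t)+\beta\sigma_0W_0(t))/\sqrt\rho+\sqrt\rho\,t$ is a $Q^*$-Brownian motion, and $Y^*(t)=\exp(-\sqrt\rho\,\widehat W(t)+\rho t/2)$. By the Neyman-Pearson lemma, every $D\in\mathcal F_t$ with $Q^*(D)\le q$ satisfies $P(D^c)\ge n(t,q)$. Equality holds for $D_q=\{\widehat W(t)\ge z_q\sqrt t\}$.

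Take a strategy with $\psi\le\eps$, and define $\tau$ by \eqref{tau}. By continuity, $x_0+G(\cdot\wedge\tau)$ is a nonnegative $Q^*$-martingale. Hence $D=\{\tau>t,\ G(t)\ge\xi/2\}$ has $Q^*(D)\le2x_0/\xi$. Since $P(D^c)\le\eps+P(G(t)<\xi/2)$, inequality \eqref{markov} gives \eqref{d1}.

For \eqref{d2}, set
\[
G(t')=(\xi+b_*)Q^*(D_{q_*}\mid\mathcal F_{t'})-b_*,\qquad t'\le t.
\]
This process starts at zero and is an increasing function of $\widehat W(t')$. Thus $dG=\varphi\,d\widehat W$ with $\varphi\ge0$, and $G$ is the gain of $(\bar\pi,\bar u)=(\eta,\beta)\varphi/\sqrt\rho$. As $G$ is bounded, the Burkholder-Davis-Gundy inequality gives $\int_0^t\varphi^2dt'\in\mathbb L^2(Q^*)$. Since $dP/dQ^*\in\mathbb L^2(Q^*)$, the strategy is admissible.

There is no ruin up to $t$. At that date, $G(t)=\xi$ on $D_{q_*}$ and $G(t)=-b_*$ elsewhere. Switch to tracking at $t$. Ruin can then occur only outside $D_{q_*}$, and only if $t<T$. Lemma \ref{track} gives \eqref{d2}.
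\end{proof}

\begin{proof}[Proof of Theorem \ref{da}]
If $T^{-1}\log\xi_T\to m>0$, both values of $q$ in Lemma \ref{np} satisfy $z_q\sim\sqrt{2mT}$. For $\chi\in(0,1]$, it follows that
\[
-T^{-1}\log n(\chi T,q)\to\iota(\chi):=\big(\sqrt{\rho\chi/2}-\sqrt m\big)_+^2.
\]
Let $\chi_*=\min\{1,2(\sqrt m+\sqrt\gamma)^2/\rho\}$.

First take $\chi<\chi_*$. If $\gamma>0$, then $\iota(\chi)<\gamma$, so $\eps_T=o(n(\chi T,q))$. If $\gamma=0$, then $n(\chi T,q)\to1$ while $\limsup\eps_T<1$. In both cases, \eqref{d1} shows that the decay rate of $F$ is at most $\rho(1-\chi)+\iota(\chi)$.

Next take $\chi=1$ or $\chi_*<\chi<1$. In the latter case $\iota(\chi)>\gamma$. So \eqref{d2} applies for large $T$, and the decay rate is at least $\rho(1-\chi)+\iota(\chi)$.

Letting $\chi\to\chi_*$ gives $s(m)=\rho(1-\chi_*)+\iota(\chi_*)$. This is the first entry of \eqref{sda} when $\chi_*=1$, and the second when $\chi_*<1$. The second entry decreases in $\gamma$, equals the first when $\sqrt m+\sqrt\gamma=\sqrt{\rho/2}$, and is negative when $m>\rho/2$. This proves \eqref{sda}.

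Finally, $r+m<s(m)$ holds exactly when
\[
\sqrt{2\rho m}<\rho/2-r\qquad\text{or}\qquad3m+4\sqrt{\gamma m}+\gamma<\rho-r.
\]
Solving for $m$ and applying Lemma \ref{transfer} gives $g_{\rm DA}$.
\end{proof}

\begin{remark}
For fixed $\eps\in(0,1)$, we have $g_{\rm CL}(0)=\rho>g_{\rm DA}(0)$. For $\eps=0$, put $\alpha=p/(1+p)$ in \eqref{ell} to obtain
\[
g_{\rm CL}(\infty)\le\max_{0\le\alpha\le1}\Big\{\frac{\rho'}2\alpha(1-\alpha)+\alpha r\Big\}=r+\frac{(\rho'-2r)_+^2}{8\rho'}.
\]
This is strictly below $g_{\rm DA}(\infty)$ when $r<\rho/2$. The diffusion approximation thus understates the value exponentially at a fixed positive ruin probability. When $r<\rho/2$, it overstates the value exponentially at ruin probability zero.
\end{remark}

\subsection{The perturbed model}

The strategy behind \eqref{c2} uses the absence of noise between claims. We now show that jumps alone do not preserve the rate $\rho$. In model (PCL), define the optimal logarithmic (Kelly) growth rate
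\[
K=\frac{\eta^2}2+\sup_{v\in\mathcal U}j_0(v),\qquad
j_0(v)=cv-\frac{\varsigma^2v^2}2+\int\log\big((1-vz)_+\big)d\nu.
\]
Since $\eta>0$ and $\log(1-x)\le-x-x^2/2$ on $[0,1)$, we have $0<K\le\rho/2$.

\begin{theorem}\label{pcl}
In model (PCL), fix $\varsigma>0$ and $\eps\in(0,1)$. Then $F$ has exponent $s(m)=\rho(1-m/K)_+$, and
\[
\lim_{T\to\infty}\frac1T\log\Phi(T,\eps)=r+\frac K{\rho+K}(\rho-r)\le r+\frac{\rho-r}3.
\]
\end{theorem}

\begin{proof}
For $0<\alpha\le1/2$, let
\[
j_\alpha(v)=cv-\frac{(1-\alpha)\varsigma^2v^2}2+\int\frac{(1-vz)_+^\alpha-1}\alpha\,d\nu,\qquad
K_\alpha=\frac{\eta^2}{2(1-\alpha)}+\sup_{v\ge0}j_\alpha(v).
\]
The continuous functions $j_\alpha$ decrease to $j_0$ as $\alpha\downarrow0$. They vanish at $0$ and are negative for $v>4c/\varsigma^2$. Their superlevel sets at the height $\lim_{\alpha\downarrow0}\sup j_\alpha$ are therefore nested, nonempty and compact. It follows that $\sup j_\alpha\downarrow\sup_{v\ge0}j_0(v)$. Moreover, $j_0=-\infty$ outside the closure of $\mathcal U$. If $\bar z<\infty$, monotone convergence shows that $j_0$ is left-continuous at $1/\bar z$. Hence $K_\alpha\downarrow K$.

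Take a strategy with $\psi\le\eps$. Define $\tau$ by \eqref{tau} and put $Z=2x_0+G$, so that $Z\ge x_0$ before $\tau$. By It\^o's formula, the drift of $Z_+^\alpha$ up to $\tau$ is
\[
\alpha Z(t-)^\alpha\Big[\eta x-\frac{1-\alpha}2x^2+j_\alpha(v)\Big]\le\alpha K_\alpha Z(t-)^\alpha,\qquad (x,v)=\frac{(\bar\pi,\bar u)}{Z(t-)}.
\]
Thus $e^{-\alpha K_\alpha(t\wedge\tau)}Z(t\wedge\tau)_+^\alpha$ is a nonnegative supermartingale, and
\[
P(\tau>t,\ G(t)\ge\xi/2)\le(4x_0/\xi)^\alpha e^{\alpha K_\alpha t}.
\]
Let $\xi=e^{mT+o(T)}$ and $t=\chi T$, with $0<\chi<\min\{1,m/K\}$. For small fixed $\alpha$, the right side tends to zero. Now \eqref{markov} gives
\[
F\ge\tfrac14(1-\eps-o(1))e^{-\rho(1-\chi)T}.
\]
The decay rate of $F$ is therefore at most $\rho(1-m/K)_+$.

For the converse, $F\le1$ settles the case $m\ge K$. If $m<K$, take $\chi\in(m/K,1)$ and $v\in\mathcal U$ with $\chi(\eta^2/2+j_0(v))>m$. Use $(\bar\pi,\bar u)=(\eta,v)(b_*+G(t-))$ until $G$ reaches $\xi$ or until time $\chi T$, whichever comes first. Then switch to tracking.

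During the first stage, $b_*+G$ is positive with logarithmic growth rate $\eta^2/2+j_0(v)$. By the law of large numbers, the target is reached during that stage with probability tending to one. Ruin is impossible on that event, so $\psi\le\eps$ for large $T$. Lemma \ref{track} gives
\[
F\le(1+b_*/\xi)^2e^{-\rho(1-\chi)T}.
\]
Letting $\chi\downarrow m/K$ identifies $s$, and Lemma \ref{transfer} completes the proof.
\end{proof}

\section{Efficient frontier}

We describe the constrained frontier in discounted units by
\[
\Sigma(T,\xi,\eps)=\inf\{\Var G(T):\ \E G(T)=\xi,\ \psi(a)\le\eps\},\qquad\inf\emptyset=\infty.
\]
The frontier of \citet{lgt} is $\Sigma(T,\xi,1)=\xi^2/(e^{\rho T}-1)$.

\begin{theorem}\label{frontier}
(i) In model (CL), there are $C_3<\infty$ and $d'<\rho/2$ with the following property. For every $T>0$, every admissible strategy with $\E G(T)\ge16x_0$ satisfies
\[
\Var X(T)\ge\frac{\big(\E X(T)-X^0(T)\big)^2}{C_3\big(\psi(a)e^{\rho T}+e^{d'T}\big)}.
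\]
For large $T$, uniformly in $\xi\ge16x_0$ and $\eps\in[e^{-\rho T/2},1]$,
\[
\Sigma(T,\xi,\eps)\asymp\frac1\eps\,\Sigma(T,\xi,1).
\]

(ii) In the setting of Theorem \ref{cl}, \ref{da} or \ref{pcl}, suppose that $T^{-1}\log\xi_T\to m\in(0,\infty)$ and $s(m)>0$. Then
\[
\Sigma(T,\xi_T,\eps_T)=\xi_T^2e^{-s(m)T+o(T)}.
\]
\end{theorem}

It remains only to compare $\Sigma$ with $F$.

\begin{lemma}\label{compare}
For $\xi>0$, we have $\Sigma(T,\xi,\eps)\ge\xi^2F(T,\xi,\eps)$. If $F(T,2\xi,\eps)<1/4$, then also $\Sigma(T,\xi,\eps)\le4\xi^2F(T,2\xi,\eps)$.
\end{lemma}

\begin{proof}
If $\E G(T)=\xi$, then $\Var G(T)\ge\E(\xi-G(T))_+^2$. This is the first bound.

For the second, take $f$ with $F(T,2\xi,\eps)<f<1/4$. Stopping at $2\xi$, as in Lemma \ref{reduce}, gives a strategy with $\psi\le\eps$ and $\E(2\xi-G(T))^2\le4\xi^2f$. Its mean gain exceeds $\xi$, and its variance is at most $4\xi^2f$. Scaling it down to mean $\xi$ increases neither the variance nor $\psi$. Now let $f\downarrow F(T,2\xi,\eps)$.
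\end{proof}

\begin{proof}[Proof of Theorem \ref{frontier}]
The lower bounds in (i) follow from Lemma \ref{compare} and \eqref{mainbound}. For a given strategy, take $\xi=\E G(T)$ and $\eps=\psi(a)$, and multiply by $e^{2rT}$. The upper bound follows from Lemma \ref{compare} and \eqref{c2}, since $C_1e^{-\rho T}/\eps\le C_1e^{-\rho T/2}<1/4$ for large $T$.

In (ii), $F(T,\xi_T,\eps_T)$ and $F(T,2\xi_T,\eps_T)$ both decay at the positive rate $s(m)$. So both bounds of Lemma \ref{compare} apply for large $T$.
\end{proof}

\section{Numerical example}

We take the parameters used by \citet{lgt} and let the horizon grow. They are $\mu=0.15$, $r=0.08$, $\sigma=0.2$, $x_0=1$, $\lambda=5$, $\kappa=0.1$ and $\kappa_r=0.15$, with exponential claims of mean $0.1$. Then
\[
\eta^2=0.1225,\qquad\rho=0.17875,\qquad b_*=0.6875,
\]
so Assumption \ref{ass} holds. The claims are unbounded, so $\mathcal U=\{0\}$ and $\ell(p)\le\eta^2/2<r$. Consequently $g_{\rm CL}(\gamma)=\max\{r,\rho-\gamma\}$. The growth rates of the optimal value, to five decimals, are as follows.

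\begin{center}
\begin{tabular}{lcc}
\hline
Permitted ruin probability&(CL)&(DA)\\
\hline
$1$&0.17875&0.17875\\
any fixed $\eps\in(0,1)$&0.17875&0.11292\\
$e^{-0.02T}$&0.15875&0.08868\\
$e^{-0.05T}$&0.12875&0.08222\\
$0$&0.08000&0.08025\\
\hline
\end{tabular}
\end{center}

The first row is the known equality of the two models. The next three rows favor the Cram\'er-Lundberg insurer, and the last favors the diffusion insurer.

\section{Conclusion}

For constant coefficients and under Assumption \ref{ass}, we have determined the long-horizon cost of a ruin constraint in the model of \citet{lgt}. A fixed bound $\eps\in(0,1)$ multiplies the Cram\'er-Lundberg value by a factor of order $\eps$. In the diffusion approximation it removes two thirds of the growth rate in excess of interest, and in the perturbed model it removes at least two thirds. The MV and MMV values remain equal throughout.

The strategy that preserves the Cram\'er-Lundberg rate uses unbounded retention and accepts a large deficit at ruin. We have not treated a cap on the retention or on that deficit. The exact function $\omega$ and the exact optimizers at a finite horizon also remain to be found.

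\appendix
\section{Proof of Lemma \ref{entropy}}\label{app}

The parameters $(h,w,y)$ range over a convex set, and $A$ and $B$ are jointly convex in them. Hence $\mathcal S+\mathbb R_+^2$ is convex.

For $n\ge1$, put
\[
\beta_n=\frac{\kappa_r\mu_0}{\int z(z\wedge n)d\nu},\qquad y_n(z)=1+\beta_n(z\wedge n).
\]
Then $y_n\in\mathcal Y$ and $\beta_n\downarrow\beta$. Taking $h=\eta$ and $w=y=y_n$ gives $B=0$. The function $\phi(x)=(1+x)\log(1+x)-x$ satisfies $0\le\phi(x)<x^2/2$ for $x>0$. By dominated convergence, the corresponding values of $A$ tend to
\[
\frac{\eta^2}2+\int\phi(\beta z)d\nu<\frac{\eta^2+\beta^2\sigma_0^2}2=\frac\rho2.
\]
A large $n$ provides the point $(d,0)$.

For the last assertion, the case $p=0$ follows by taking $h=0$ and $w=1$. Let $p>0$. Given $y\in\mathcal Y$, choose $h=p\eta/(1+p)$ and $w=y^{p/(1+p)}$. Then
\[
A+pB=\frac{p\eta^2}{2(1+p)}+I(y),\qquad I(y)=\int\big[1+py-(1+p)y^{p/(1+p)}\big]d\nu.
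\]
It suffices to show that $\inf_{\mathcal Y}I\le\sup_{\mathcal U}f_p$.

For $v\in\mathcal U$, let $y_v(z)=(1-vz)^{-1-p}$ and $\Delta(v)=c-\int zy_v\,d\nu$. The function $y_v$ is regular. The identity $y_v=(1-vz)^{-p}+vzy_v$ gives
\[
I(y_v)=f_p(v)-pv\Delta(v).
\]
If $\Delta(v)=0$ for some $v\in\mathcal U$, then $y_v\in\mathcal Y$ and we are done.

Otherwise, continuity and $\Delta(0)=\kappa_r\mu_0>0$ give $0<\Delta\le c$ on $\mathcal U$. For $0<z'<\bar z$, define
\[
y=y_v+k1_{\{z>z'\}},\qquad k=\frac{\Delta(v)}{\int_{\{z>z'\}}z\,d\nu}.
\]
Then $y\in\mathcal Y$. Since $y\ge y_v$ and $k\,\nu((z',\infty))\le\Delta(v)/z'$,
\[
I(y)\le I(y_v)+\frac{p\Delta(v)}{z'}\le f_p(v)+pc\Big(\frac1{z'}-v\Big).
\]
If $\bar z<\infty$, let $z'\uparrow\bar z$ and $v\uparrow1/\bar z$. If $\bar z=\infty$, take $v=0$ and let $z'\to\infty$. The last term tends to zero in both cases.\hfill$\square$

\end{document}
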